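# A linear lower bound and a sharp smoothing threshold for the monotone management equilibrium model

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Zhang's Levenberg–Marquardt method for the management equilibrium model, the smoothing parameter is an unknown that is bounded from below at each step. We determine how small this bound may be when the model is maximal monotone. If the bound is $r^\beta$, where $r$ is the residual, then R-order two near maximally complementary solutions is guaranteed exactly for $2\le\beta\le3$. For every $\beta>3$ we construct a monotone linear complementarity problem with a unique solution on which the method converges only linearly, from open sets of starting points arbitrarily close to the solution. The example also applies to Zhang's original bound, so the quadratic convergence theorem stated for that algorithm fails even in this class.

**Keywords**—Management equilibrium model; error bound; smoothing parameter; Levenberg–Marquardt method; lower bound

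## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $\xi=(x,y,z)$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Mx-Ny=Qz+q. \tag{1}$$

We assume that its solution set $\omega^*$ is nonempty. We call the model *monotone* (short for maximal monotone) if the subspace

$$L=\{(u,v): Mu-Nv\in\operatorname{range}Q\}$$

has dimension $n$ and $u^Tv\ge0$ on $L$. This covers the linear complementarity problem (LCP), where $N=I$ and $z$ is absent, whenever $M+M^T$ is positive semidefinite. It therefore covers linear and convex quadratic programming.

An index $i$ is *degenerate* at a solution if $x_i=y_i=0$. A solution is *maximally complementary* if its degenerate indices are degenerate at every solution. A monotone model has a convex solution set, so such a solution exists.

For smooth equations, the Levenberg–Marquardt (L-M) method converges quadratically under a local error bound [2]. For complementarity problems, the classical rates for semismooth and smoothing methods assume nonsingular generalized Jacobians or strict complementarity [3–6]. Both assumptions can be avoided by changing the iteration. Examples are identification of the degenerate indices [7], subproblems that retain sign constraints or the nonsmooth term [8–10], and a change of dual representative in polyhedral projection [11]. On the negative side, Monteiro and Wright [12] showed that degeneracy prevents superlinear convergence of a class of interior-point methods.

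Zhang [1] applies the L-M method to the smoothed Fischer–Burmeister system, with the smoothing parameter $t$ as an unknown. With residual $r_k$ and $\mu^k=\sigma r_k^2$, the subproblem imposes

$$t^{k+1}\ge\frac{\mu^k}{1+\mu^k}\,t^k. \tag{2}$$

Theorem 3.1 of [1] asserts local quadratic convergence with neither of the classical assumptions. Its proof uses a second-order remainder estimate with a constant uniform in the base point, which strong semismoothness does not supply. This raises the question of which lower bounds on $t^{k+1}$ do give fast convergence. We prove the following.

- With (2), convergence can be only linear on a monotone LCP with $n=97$ and a unique solution.
- If $t^k$ is replaced by $r_k$ on the right of (2), the R-order is at least two near every maximally complementary solution of every monotone model.
- The resulting exponent $3$ cannot be raised. For each $\beta>3$, the bound $t^{k+1}\ge r_k^\beta$ allows linear convergence on a monotone LCP with a unique solution.

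We know of no earlier linear lower bound for this method on monotone problems, and of no earlier threshold of this kind.

Section II rewrites the model and the subproblem. Section III proves error bounds for one step. Section IV states the algorithm and proves fast convergence. Section V constructs the lower bound.

We write $\|\cdot\|$ for the Euclidean norm, $u\circ v$ for the componentwise product, and $\mathbf 1$ for a vector of ones. A superscript $+$ marks a quantity at the next iterate. The letter $C$ denotes a positive constant that is independent of the iterate and may change from line to line.

## II. EQUIVALENT CONVERSION OF THE MODEL AND THE SUBPROBLEM

Let $E=(M,-N,-Q)$ and $s_i=\sqrt{x_i^2+y_i^2+2t^2}$, and define

$$F(\xi,t)=(s-x-y,\ E\xi-q,\ t),\qquad r=\|F(\xi,t)\|.$$

Then $F(\xi,t)=0$ exactly when $\xi\in\omega^*$ and $t=0$. We use the following known error bound.

**Lemma 2.1** On a bounded set of points with $t\ge0$, the three quantities

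$$r,\qquad \operatorname{dist}(\xi,\omega^*)+t,\qquad \|\min\{x,y\}\|+\|E\xi-q\|+t$$

are bounded by constant multiples of one another.

The last two are equivalent by Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [13]. The first and third are equivalent because $|\sqrt{a^2+b^2}-a-b|$ lies between $(2-\sqrt2)|\min\{a,b\}|$ and $(2+\sqrt2)|\min\{a,b\}|$ [14], and smoothing changes $s_i$ by at most $\sqrt2\,t$.

For $t>0$ put

$$a_i=1-x_i/s_i,\qquad b_i=1-y_i/s_i,\qquad \kappa_i=\min\{a_i,b_i\}.$$

Then $0<a_i,b_i<2$ and $a_i+b_i>1/2$. Also

$$a_i=\frac{y_i^2+2t^2}{s_i(s_i+x_i)}\ge\frac{y_i^2+2t^2}{2s_i^2}, \tag{3}$$

and the same holds for $b_i$ with $x_i,y_i$ exchanged.

The function $s_i-x_i-y_i$ is positively homogeneous. Hence the linearization of $F$ at $(\xi,t)$, evaluated at $(\xi^+,t^+)$, equals $(w,e,t^+)$, where

$$w_i=-a_ix_i^+-b_iy_i^++\frac{2t}{s_i}t^+,\qquad e=E\xi^+-q. \tag{4}$$

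Here $2t/s_i\le\sqrt2$. With $\sigma>0$ and $\mu=\sigma r^2$, the L-M objective is

$$\theta(\xi^+,t^+)=\|w\|^2+\|e\|^2+(t^+)^2+\mu\|\xi^+-\xi\|^2+\mu(t^+-t)^2 .$$

A *step with floor $\ell$* is the minimizer of $\theta$ subject to $\ell\le t^+\le\bar\ell$, for some $\bar\ell\in[\ell,\infty]$. Taking $\bar\ell=\ell$ prescribes $t^+$.

## III. ESTIMATION OF ERROR BOUNDS FOR THE MONOTONE MODEL

We begin with a bound that is independent of a diagonal scaling. Bounds of this type are familiar from interior-point theory [15].

**Lemma 3.1** Let $V\subset R^{2n}$ be a subspace on which $u^Tv\ge0$. There is a constant $C$ such that, for all $a,b\in[0,2]^n$ with $a+b\ge\frac12\mathbf 1$, all $(u,v)\in R^{2n}$ and all $i$,

$$\min\{|u_i|,|v_i|\}\le C\big(\|a\circ u+b\circ v\|+\operatorname{dist}((u,v),V)\big).$$

**Proof.** By projecting onto $V$ we may assume $(u,v)\in V$. Let $S_\pm$ be the sum of $\min\{|u_i|,|v_i|\}$ over the indices with $\pm u_iv_i>0$.

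The hyperplanes $u_i=0$, $v_i=0$, $u_i=\pm v_i$ cut $V$ into finitely many polyhedral cones, on each of which $S_+$ and $S_-$ are linear. Since $u^Tv\ge0$, the equality $S_+=0$ implies $S_-=0$. Comparing the two functions on the finitely many generators gives $S_-\le CS_+$. Finally, $S_+\le2\sum_i|a_iu_i+b_iv_i|$. $\square$

For the rest of this section the model is monotone, $\xi^*$ is a maximally complementary solution, and $P$ is its set of degenerate indices. We fix $\gamma\ge1$ and take $(\xi,t)$ sufficiently close to $(\xi^*,0)$. The point $(\xi^+,t^+)$ is a step with floor $0<\ell\le\gamma r^2$.

The next lemma uses the comparison argument of [2].

**Lemma 3.2** We have

$$\|w\|+\|e\|+t^+\le Cr^2,\qquad \|\xi^+-\xi\|\le Cr,\qquad r^+\le Cr .$$

**Proof.** Let $\bar\xi$ be a solution nearest to $\xi$, so that $\|\xi-\bar\xi\|\le Cr$. For $i\in P$ we have $\bar x_i=\bar y_i=0$. If $x_i^*>0$, then $\bar y_i=0$ and $|y_i|\le Cr$, so $a_i\le Cr^2$ by (3). The case $y_i^*>0$ is symmetric. Therefore

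$$\|a\circ\bar x+b\circ\bar y\|\le Cr^2. \tag{5}$$

It follows that $\theta(\xi^+,t^+)\le\theta(\bar\xi,\ell)\le Cr^4$, which gives the first two bounds. The third holds because $F$ is Lipschitz. $\square$

The following estimate is the source of the exponent $3$.

**Lemma 3.3** For every $i$, we have $\kappa_i|w_i|\le Cr^3$.

**Proof.** We first check that $u^Tv\le0$ on $L^\perp$. Suppose $(u,v)\in L^\perp$ and $u^Tv>0$. Then $L+R(v,u)$ has dimension $n+1$, and the product of the two components is nonnegative on it. But it meets the subspace $\{(h,-h):h\in R^n\}$ nontrivially, a contradiction. Thus Lemma 3.1 applies to $V=\{(u,v):(u,-v)\in L^\perp\}$.

For $(u,v)\in L$, choose $h$ with $Mu-Nv=Qh$ and $\|h\|\le C\|(u,v)\|$. The derivative of $\theta(\cdot,t^+)$ at $\xi^+$ in the direction $(u,v,h)$ vanishes, so

$$(a\circ w)^Tu+(b\circ w)^Tv=\mu(\xi^+-\xi)^T(u,v,h).$$

Hence $(a\circ w,-b\circ w)$ is within $Cr^3$ of $V$. Apply Lemma 3.1 to this vector with the weights $(b,a)$, for which the first term on the right is zero. $\square$

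**Theorem 3.1** The step has the following properties.

a) Either $r^+\le Cr^2$, or there is an index $i\in P$, called a *witness*, with

$$r^+\le Cr^2/\kappa_i\qquad\text{and}\qquad\kappa_i^+\ge1/4 .$$

b) If $t^+\ge\gamma^{-1}r^{3+\varepsilon}$ with $\varepsilon\ge0$, then $\kappa_i^+\ge C^{-1}r^{2\varepsilon}\kappa_i^4$ for every $i$.

**Proof.** a) If $x_i^*>0$, then $a_i\le Cr^2$ and $b_i\ge1/2$, so (4) gives $|y_i^+|\le Cr^2$. By symmetry, $|\min\{x_i^+,y_i^+\}|\le Cr^2$ for all $i\notin P$.

Apply Lemma 3.1 with $V=L$ to $(x^+-\bar x,y^+-\bar y)$. By (4), (5) and Lemma 3.2, there is a constant $C_0$ with

$$\min\{|x_i^+|,|y_i^+|\}\le C_0r^2\qquad(i\in P).$$

Using (4) again gives $\kappa_i\max\{|x_i^+|,|y_i^+|\}\le Cr^2$ for $i\in P$.

If $|\min\{x_i^+,y_i^+\}|\le C_0r^2$ for all $i\in P$, then $r^+\le Cr^2$ by Lemma 2.1. Otherwise choose $i\in P$ maximizing this quantity. Lemma 2.1 gives $r^+\le Cr^2/\kappa_i$. Of the two numbers $x_i^+,y_i^+$, the one with larger modulus must be negative. Hence $\kappa_i^+\ge1-1/\sqrt2>1/4$.

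b) Lemma 3.3 gives $|w_i|\le Cr^{-\varepsilon}t^+/\kappa_i$. By (4),

$$\kappa_i|x_i^+|\le|w_i|+2|y_i^+|+\sqrt2\,t^+ .$$

Therefore $s_i^+\le C\kappa_i^{-2}r^{-\varepsilon}\sqrt{(y_i^+)^2+2(t^+)^2}$. Now (3) gives the required bound for $a_i^+$. The bound for $b_i^+$ is symmetric. $\square$

## IV. ALGORITHM AND CONVERGENCE

**Algorithm 4.1**

Step 1: Fix $\sigma>0$, $\rho>0$ and a point $(\xi^0,t^0)$ of norm at most $\rho$ with $t^0>0$. Set $k=0$.

Step 2: Compute $r_k=\|F(\xi^k,t^k)\|$ and $\mu^k=\sigma r_k^2$. Select $0<\ell_k\le\bar\ell_k\le\infty$.

Step 3: Form $\theta$ at $(\xi^k,t^k)$. Let $(\xi^{k+1},t^{k+1})$ minimize it subject to $\ell_k\le t^+\le\bar\ell_k$ and $\|(\xi^+,t^+)\|\le\rho$.

Step 4: Increase $k$ by one and return to Step 2.

Apart from its stopping test, the algorithm of [1] is the case

$$\ell_k=\frac{\mu^k}{1+\mu^k}t^k,\qquad \bar\ell_k=\frac{2+\mu^k}{1+\mu^k}t^k .$$

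We always assume $\|\xi^*\|<\rho$. By Lemma 3.2, the ball constraint is then inactive in all the steps considered below.

**Theorem 4.1** Let the model be monotone, and let $\xi^*$ be a maximally complementary solution with $p$ degenerate indices. Fix $\gamma\ge1$ and suppose that

$$\gamma^{-1}r_k^\beta\le\ell_k\le\gamma r_k^2\qquad\text{for all }k .$$

In each of the following cases, if $(\xi^0,t^0)$ is sufficiently close to $(\xi^*,0)$, then $\xi^k$ converges to a solution at the stated rate.

a) If $2\le\beta\le3$, then $r_{k+J}\le C(J)\,r_k^{2^{J-p}}$ for every integer $J>p$. In particular, the R-order is at least two.

b) If $\beta=2$, then also $r_{k+1}\le Cr_k^2$ for all $k\ge p$.

c) If $3<\beta\le3+4^{-p-1}$, then $r_{k+p+1}\le Cr_k^{3/2}$. In particular, the R-order exceeds one.

**Proof.** We prove the estimates for iterates in the neighbourhood used in Section III, and then show that the iterates stay there.

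First consider a) and a block of $J$ consecutive steps. Assign a witness to each step at which the first alternative of Theorem 3.1 a) fails. Once $i$ has been a witness, Theorem 3.1 b) with $\varepsilon=0$ keeps $\kappa_i\ge1/C(J)$ for the rest of the block. So every step satisfies $r^+\le C(J)r^2$, unless its witness appears for the first time in the block. There are at most $p$ exceptional steps, and they satisfy $r^+\le Cr$. This proves the estimate in a).

Next consider b), and put $R_k=r_{k+1}/r_k^2$. At iterate $k\ge1$, each $i\in P$ has $s_i\le Cr_k$. By (3),

$$\kappa_i\ge(t^k/s_i)^2\ge C^{-1}R_{k-1}^{-2}.$$

Theorem 3.1 a) then gives $R_k\le C\max\{1,R_{k-1}^2\}$. By the preceding paragraph, one of $R_{k-p},\dots,R_k$ is bounded by a constant. Hence so is $R_k$.

For c), put $\varepsilon=\beta-3$ and consider the steps $k,\dots,k+p$. If $r_j<r_k^{3/2}$ at one of them, the estimate follows from $r^+\le Cr$. Otherwise $\kappa_i^+\ge C^{-1}r_k^{3\varepsilon}\kappa_i^4$ throughout the block. A former witness then keeps

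$$\kappa_i\ge C^{-1}r_k^{\varepsilon4^p}\ge C^{-1}r_k^{1/4}.$$

One of the $p+1$ steps has no witness or repeats a witness. It produces a residual at most $Cr_k^{7/4}$, and the estimate follows.

Last, in every case a block of $p+1$ steps moves the iterate by at most $Cr_k$, and it at least halves $r_k$ when $r_k$ is small. By induction the iterates stay in the neighbourhood and converge. Their distance to the limit is at most $Cr_k$. In case a) the R-order is at least $2^{1-p/J}$ for every $J$, and hence at least two. $\square$

## V. A MONOTONE MODEL WITH LINEAR CONVERGENCE

We first construct the model and then prove the lower bound.

Let $H\ge8$ be an integer, and put

$$\nu_j=3\cdot2^{-j},\quad \nu=\nu_H,\quad c=c_+=\tfrac18,\quad c_-=c^{1+\nu},\quad g=84H,\quad G=63H .$$

Label the coordinates of $R^{4H}$ by $(j,1),(j,2)$, with $j$ taken modulo $2H$. Let $f_j^\pm$ have entry $1$ at $(j,1)$, entry $\pm1$ at $(j,2)$, and zeros elsewhere. Define a symmetric matrix $\Gamma$ by

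$$\Gamma f_k^\pm=G\sum_{|j|<H}c_\pm^{|j|}f_{k+j}^\pm .$$

Since $\|\Gamma-GI\|\le2G/7$, its eigenvalues lie in $[45H,81H]$. We can therefore take the positive definite square roots in

$$B=(gI-\Gamma)^{1/2},\qquad A=\begin{pmatrix}(2\Gamma-(g+1)I-\mathbf 1\mathbf 1^T)^{1/2}\\-\mathbf 1^T\end{pmatrix}.$$

These matrices satisfy

$$I+A^TA+B^2=\Gamma,\qquad I+A^TA+2B^2=gI. \tag{6}$$

The vectors $\delta_k^\pm=f_k^\pm-c_\pm f_{k+1}^\pm$ form a basis of $R^{4H}$. Direct calculation gives $\Gamma\delta_k^\pm=\sum_{j=1}^{2H}\lambda_j^\pm f_{k+j}^\pm$, where

$$\lambda_j^\pm=\begin{cases}0,&1\le j<H,\\-Gc_\pm^H,&j=H,\\Gc_\pm^{H-1},&j=H+1,\\Gc_\pm^{2H-j}(1-c_\pm^2),&H+2\le j\le2H.\end{cases} \tag{7}$$

On $f,\delta,\lambda$, and on $h$ below, the superscripts $\pm$ only name the two families. We write $\lambda_j=\lambda_j^+$.

Let $\tau>0$. For $H\le j\le2H$ put $\pi_j=(-1,0)$, except that $\pi_{2H-1}=(-\frac12-\tau,2\tau)$. Let $(\bar a_j,\bar b_j)$ be the value of $(a_i,b_i)$ at $(x_i,y_i)=\pi_j$ and $t=0$. Thus $0<\bar b_j\le1\le\bar a_j$, and $(\bar a_j,\bar b_j)=(2,1)$ for $j\ne2H-1$. Define a matrix $T$ by

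$$T\delta_k^\pm=\tau\lambda_{2H}^\pm\delta_k^\pm-g\sum_{j=H}^{2H}\frac{\bar b_j}{\bar a_j}\lambda_j^\pm f_{k+j}^\pm+h_k^\pm, \tag{8}$$

where $h_k^+=-\sum_{j=2}^{H-1}f_{k+j}^+$ and $h_k^-=f_{k+H}^-$.

The first term in (8) defines $\tau$ times a fixed positive definite matrix. The other terms are bounded independently of $\tau$. Fix $\tau$ so large that $T-A^TA$ has positive definite symmetric part. Then so does $K=2B(T-A^TA)^{-T}B$, and

$$2BK^{-T}B+A^TA=T. \tag{9}$$

The model is the LCP with $n=12H+1$, $N=I$ and

$$M=\begin{pmatrix}BKB&-BK&-A^T\\-KB&K&0\\A&0&I\end{pmatrix},\qquad q=Mx^*-y^* .$$

Here $x^*=(0,\mathbf 1,0)$ and $y^*=(0,0,\bar Y)$, with $\bar Y=(1,\dots,1,0)$. Write $x=(X,X',X'')$ and $y=(Y,Y',Y'')$, with blocks of sizes $4H,4H,4H+1$. With $Z=X'-\mathbf 1-BX$, we have

$$E\xi-q=(-BKZ-A^TX''-Y,\ \ KZ-Y',\ \ AX+X''+\bar Y-Y''). \tag{10}$$

**Lemma 5.1** This model is monotone, and $\xi^*=(x^*,y^*)$ is its only solution.

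**Proof.** For every $x$,

$$(x-x^*)^TM(x-x^*)=Z^TKZ+\|X''\|^2\ge0 .$$

At a solution the left side equals $-x^Ty^*-y^Tx^*\le0$. Hence $Z=0$ and $X''=0$. The last entry of $Y''$ is then $-\mathbf 1^TX\ge0$, which together with $X\ge0$ forces $X=0$. $\square$

**Theorem 5.1** Let $0<\varepsilon\le1/4$, and take the model above with $H\ge8$ and $9\cdot2^{-H}<\varepsilon$. Let $\sigma>0$, $\gamma\ge1$ and $\rho>\|\xi^*\|$. Every neighbourhood of $(\xi^*,0)$ contains a nonempty open set of starting points with the following property. Every run of Algorithm 4.1 from this set with

$$\ell_k\le\gamma\,r_k^{\varepsilon}\,(r_k^3+t^k)\qquad\text{for all }k \tag{11}$$

converges to $(\xi^*,0)$, and $r_{k+1}/r_k\to1/8$.

The orbit works as follows. One pair of coordinates of $X$ is negative and carries the residual. The step passes this error to the next pair, whose coefficients $a_i$ are too small to resist it. Meanwhile a displacement of size $r^3$ moves another pair from the negative to the positive axis. Its coefficients are then squared at each step, until it is ready to receive the error.

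**Proof.** At iteration $k$, say that the indices $(k+j,1),(k+j,2)$ of the first block are at *place $j$*, for $1\le j\le2H$. After a step, place $j>1$ becomes place $j-1$, and place $1$ becomes place $2H$. Define $\eta$ and $\zeta$ by

$$X_{k,1}=-\eta-\zeta,\qquad X_{k,2}=-\eta+\zeta .$$

Put $\Lambda=20g+80\lambda_H^{-2}+\lambda_H^2$, $D_{2H}=1$ and $D_{j-1}=\Lambda D_j^2$. Let $\Omega_k$ be the open set defined by the following conditions.

(A) $0<\eta<\eta_*$ and $1<\zeta/\eta^{1+\nu}<3$.

(B) $0<t<\eta^3$, and $|x_i|<\eta^2$ at all places $j<2H$. Each of $\|Y\|,\|Y'\|,\|X''\|,\|E\xi-q\|$ is less than $\eta^{9/4}$.

(C) At places $1\le j<H$, we have $D_j^{-1}<a_i/\eta^{\nu_j}<D_j$ and $s_i>\eta^{25/8}$.

(D) At places $H\le j<2H$, we have $|a_i-\bar a_j|+|b_i-\bar b_j|<D_j\eta^{2\nu}$. For $H\le j\le2H-3$ we also have

$$\tfrac12<\frac{s_i}{2\sigma c^{-3}\lambda_{j+1}\eta^3}<2 .$$

The number $\eta_*$ is chosen last, sufficiently small. The symbols $O$, $o$ and $\sim$ (ratio tending to one) refer to $\eta\to0$, uniformly on $\Omega_k$. Note that $3\nu<\varepsilon\le1/4$.

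By (10) and (B),

$$X'=\mathbf 1+BX+O(\eta^2),\qquad Y''=\bar Y+AX+O(\eta^2).$$

So $\|\xi-\xi^*\|=O(\eta)$, and the last entry of $Y''$ is $2\eta+O(\eta^2)$. The two components of $F$ at place $2H$ are $\sim2\eta$, and all others are $O(\eta^2)$. Hence

$$r^2\sim8\eta^2,\qquad\mu\sim8\sigma\eta^2. \tag{12}$$

At place $2H$ we also have $(a_i,b_i)=(2,1)+O(\eta^{5/4})$.

We proceed in five steps. In the first three, $t^+$ is any number in $(0,\bar t\,]$, where $\bar t=\eta^{3+3\nu}$, and $\xi^+$ minimizes $\theta(\cdot,t^+)$. By Lemma 3.2, $w$ and $e$ are $O(\eta^2)$, and $\xi^+-\xi=O(\eta)$.

*First, we eliminate the second and third blocks.* Write $w=(W,W',W'')$, $e=(U,U',U'')$ and $d=X^+-X$.

In the second block, (3) and (B) give $a_i=O(\eta^{9/2})$ and $b_i=1+O(\eta^{9/4})$. In the third block $y_i\ge\eta$ and $y_i^+=O(y_i)$. There we get $a_i=1+O(\eta^{5/4})$, $b_i=O(\eta^{5/2})$ and $b_iy_i^+=O(\eta^{7/2})$. In both blocks $2tt^+/s_i=O(\eta^5)$. Thus (4) gives

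$$Y'^+=-W'+O(\eta^{13/4}),\qquad X''^+=-W''+O(\eta^{13/4}). \tag{13}$$

By (10) and (13), the increments of $Y,Y',X''$ are $O(\eta^2)$. The increments of $X'$ and $Y''$ are $Bd+O(\eta^2)$ and $Ad+O(\eta^2)$.

The optimality conditions are

$$a\circ w=M^Te+\mu(x^+-x),\qquad b\circ w=-e+\mu(y^+-y).$$

From now on, $a$ and $b$ without subscripts denote their first blocks. The second condition gives, with errors $O(\eta^4)$,

$$U=-b\circ W,\qquad U'=-W',\qquad U''=\mu Ad. \tag{14}$$

The last two blocks of the first condition give

$$U'=BU-\mu K^{-T}Bd+O(\eta^4),\qquad W''=-AU+\mu Ad+O(\eta^{13/4}). \tag{15}$$

Its first block is $a\circ W=-BK^T(U'-BU)+A^TU''+\mu d$. By (6), this becomes

$$a\circ W=\mu\Gamma d+O(\eta^4). \tag{16}$$

By (10), $Y^+=-B(Y'^++U')-A^TX''^+-U$. Substituting (13)–(15) and using (6) and (9), we obtain

$$Y^+=g\,b\circ W+\mu Td+O(\eta^{13/4}). \tag{17}$$

Together with (4), this gives, for each index of the first block,

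$$a_ix_i^+=-(1+gb_i^2)w_i+O(\eta^3). \tag{18}$$

*Second, we determine $d$.* Let $\delta=\eta\delta_k^++\zeta\delta_k^-$ and $\Delta=\|d-\delta\|$. By (7), $(\Gamma\delta)_i=0$ at places $j<H$.

At places $j\ge H$ we have $a_i\ge1/2$, so (16) and (18) give $x_i^+=O(\eta^3)$. At places $2\le j<H$ we have $a_i\ge C^{-1}\eta^{3/4}$, and the same equations give

$$x_i^+=O\big((\eta^2\Delta+\eta^4)/a_i^2+\eta^3/a_i\big)=O(\eta^{1/2}\Delta+\eta^{9/4}).$$

Outside place $1$ we have $x_i+\delta_i=O(\eta^2)$. Hence $d_i-\delta_i=O(\eta^{1/2}\Delta+\eta^2)$ there.

At place $1$ we have $a_i=O(\eta^{3/2})$ and $x_i^+=O(\eta)$. So (18) gives $w_i=O(\eta^{5/2})$, and (16) gives $(\Gamma(d-\delta))_i=O(\eta^2)$. The diagonal block of $\Gamma$ at this place is $GI$. It follows that $\Delta=O(\eta^{1/2}\Delta+\eta^2)$, that is, $\Delta=O(\eta^2)$. Consequently

$$\eta^+=c\eta+O(\eta^2),\qquad\zeta^+=c_-\zeta+O(\eta^2),$$

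$$\frac{\zeta^+}{(\eta^+)^{1+\nu}}=\frac{\zeta}{\eta^{1+\nu}}+O(\eta^{1-\nu}). \tag{19}$$

*Third, we verify (B)–(D) at the new point.* At places $j\ge H$, equations (7), (8), (16) and (17) give

$$w_i=\frac{\mu(\Gamma\delta)_i}{a_i}+O(\eta^4)\sim\frac{8\sigma\lambda_j\eta^3}{\bar a_j}, \tag{20}$$

$$y_i^+=g\mu\Big(\frac{b_i}{a_i}-\frac{\bar b_j}{\bar a_j}\Big)(\Gamma\delta)_i+\mu\chi_i+O(\eta^{13/4}).$$

Here $\chi_i=\tau(\Gamma\delta)_i$ for $j=2H$, $\chi_i=\pm\zeta$ for $j=H$, and $\chi_i=0$ otherwise. We recover $x_i^+$ from (4), whose last term is $O(\eta^{3+3\nu})$. There are four cases.

(i) Let $j=2H$. Then $w_i>0$ and $(x_i^+,y_i^+)=w_i\pi_{2H-1}+O(\eta^{3+3\nu})$. So $(a_i^+,b_i^+)$ is within $O(\eta^{3\nu})$ of $(\bar a_{2H-1},\bar b_{2H-1})$, which gives (D).

(ii) Let $H<j<2H$. Then

$$x_i^+\sim-8\sigma\lambda_j\eta^3/\bar a_j^2<0,\qquad (|y_i^+|+t^+)/|x_i^+|\le9gD_j\eta^{2\nu}.$$

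Hence $|a_i^+-2|+|b_i^+-1|<20gD_j(\eta^+)^{2\nu}$. For $j\le2H-2$ we also have $s_i^+\sim2\sigma c^{-3}\lambda_j(\eta^+)^3$. This gives (D) at place $j-1$.

(iii) Let $j=H$. Since $\lambda_H<0$, we have

$$x_i^+\sim2\sigma|\lambda_H|\eta^3>0,\qquad|y_i^+|\sim8\sigma\eta^2\zeta,\qquad t^+=o(|y_i^+|).$$

By (3), $a_i^+\sim8\lambda_H^{-2}(\zeta/\eta)^2$. Since $\nu_{H-1}=2\nu$, condition (A) and the choice of $\Lambda$ give (C) at place $H-1$.

(iv) Let $2\le j<H$. By (16), $w_i=O(\eta^4/a_i)=O(\eta^{13/4})$. By (8), $(T\delta)_i=-\eta$, and by (3), $b_i\sim1$. Equations (17) and (4) now give

$$y_i^+\sim-\mu\eta,\qquad x_i^+\sim\mu\eta/a_i,\qquad a_i^+\sim a_i^2/2 .$$

Since $\nu_{j-1}=2\nu_j$ and $s_i^+\ge x_i^+$, this gives (C) at place $j-1$.

In all four cases $x_i^+=O(\eta^{9/4})$. We have also shown that $W=O(\eta^{5/2})$. By (13)–(15) and (17), the vectors $e,Y^+,Y'^+,X''^+$ are $O(\eta^{5/2})$. Finally $t^+=o(\eta^3)$. So (B) holds at the new point.

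*Fourth, we show that the algorithm chooses $t^+\le\bar t$.* The function $\varphi(t^+)=\min_{\xi^+}\theta(\xi^+,t^+)$ is a strictly convex quadratic, and

$$\tfrac12\varphi'(\bar t\,)=\bar t+\mu(\bar t-t)+2t\sum_{i=1}^n\frac{w_i}{s_i},$$

with $w$ evaluated at $t^+=\bar t$. We claim that the sum is positive.

The second and third blocks contribute $O(\eta)$. Places $2\le j<H$ contribute $O(\eta^{1/8})$, by (C) and case (iv). At place $1$ we have $-a_ix_i^+\ge C^{-1}\eta^{5/2}$, so $w_i>0$ by (18). At places $j\ge2H-2$ we have $w_i>0$ by (20).

At places $H\le j\le2H-3$, (20) and (D) show that $w_i/s_i$ is asymptotic to $2c^3\lambda_j/\lambda_{j+1}$ times a factor in $(1/2,2)$. By (7), $\lambda_H/\lambda_{H+1}=-c$, and $\lambda_j/\lambda_{j+1}\ge c$ at the other $H-3$ places. Therefore

$$\sum_i\frac{w_i}{s_i}\ge4c^4\Big(\frac{H-3}{2}-2\Big)-o(1)>0 .$$

Since $\mu t=O(\eta^5)=o(\bar t\,)$, we get $\varphi'(\bar t\,)>0$. By (11), $\ell_k=O(\eta^{3+\varepsilon})<\bar t$. Hence the minimizer of $\varphi$ on $[\ell_k,\bar\ell_k]$ lies in $(0,\bar t\,]$, and the first three steps apply to it.

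*Last, we choose the starting points.* For small $\eta$, take $\zeta=2\eta^{1+\nu}$, $t=\eta^5$, and $y_i=0$ at place $2H$. At the other places put

$$(x_i,y_i)=\begin{cases}(\eta^3,\ \sqrt2\,\eta^{3+\nu_j/2}),&1\le j<H,\\2\sigma c^{-3}\lambda_{j+1}\eta^3\,\pi_j,&H\le j<2H.\end{cases}$$

Put $X'=\mathbf 1+BX$, $Y'=0$, $X''=0$ and $Y''=\bar Y+AX$. This point lies in $\Omega_0$ and tends to $(\xi^*,0)$ as $\eta\to0$. So the open subset of $\Omega_0$ on which $3/2<\zeta/\eta^{1+\nu}<5/2$ meets every neighbourhood of $(\xi^*,0)$.

Start in this subset. While the iterates lie in the sets $\Omega_k$, we have $\eta^+\le\eta/4$. By (19), the ratio $\zeta/\eta^{1+\nu}$ then changes by $O(\eta_*^{1-\nu})<1/2$ in total, so (A) persists. By induction, $(\xi^k,t^k)\in\Omega_k$ for every $k$. Thus $\eta\to0$ and $\eta^+/\eta\to c$, and (12) gives $r_{k+1}/r_k\to1/8$. $\square$

NOTE: The bound (2) satisfies (11) with $\varepsilon=1/4$ near the solution. Taking $H=8$ gives a counterexample to Theorem 3.1 of [1] with $n=97$. The stopping test of [1] with tolerance zero is never met, since a stationary point of $\|F\|^2$ would give a zero step.

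**Corollary 5.1** Consider Algorithm 4.1 with $\ell_k=r_k^\beta$, $\beta>0$, started near maximally complementary solutions of monotone models.

a) R-order at least two is guaranteed for all such models if and only if $2\le\beta\le3$.

b) Let $\beta_n$ be the infimum of the exponents $\beta\ge2$ for which R-order greater than one is not guaranteed on models with at most $n$ complementary pairs. For $n\ge97$,

$$3+4^{-n-1}\le\beta_n\le3+9\cdot2^{-\lfloor(n-1)/12\rfloor}.$$

**Proof.** For $\beta<2$, order two is excluded by $r_{k+1}\ge t^{k+1}\ge r_k^\beta$. The positive statements follow from Theorem 4.1 with $p\le n$. The remaining negative statements follow from Theorem 5.1 with $\varepsilon=\min\{\beta-3,1/4\}$. $\square$

## VI. CONCLUSIONS

At a degenerate solution, reducing the smoothing parameter too quickly can destroy the local rate of the L-M method. Monotonicity, uniqueness and a Lipschitz error bound together do not prevent this. Near maximally complementary solutions of monotone models, a floor of order $r^3$ secures R-order two. No higher power secures even superlinear convergence in all dimensions, and with $n$ complementary pairs the critical exponent is $3+2^{-\Theta(n)}$.

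The lower bound is a worst-case result. Its matrix is nonsymmetric and specially chosen, and its open sets of starting points are thin. We have not determined the threshold for symmetric LCPs, or near solutions that are not maximally complementary.
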